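# The Volume of Correlation Matrices under Entrywise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the probability that every element of a random correlation matrix falls in its own prescribed interval. Under a regularity condition, the logarithm of this probability is given, with vanishing relative error, by an explicit convex program. It follows that the fraction of $n\times n$ correlation matrices with non-negative elements is $\exp\{-(\frac12+o(1))n^{3/2}\sqrt{\log n}\}$, and we obtain all logarithmic corrections to the exponent. A common lower bound on the correlations causes a phase transition, beyond which the matrix acquires a factor. We describe the constrained matrix on both sides of the transition and extend the volume asymptotics to block sign patterns.

*Keywords:* Random Correlation Matrix, Elliptope, Large Deviations, Entropic Repulsion.

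*JEL Classification:* C10; C11; C15

## 1 Introduction

Knowledge about a correlation matrix often takes the form of inequalities: some correlations are positive, some are small, and some lie in a stated range. The probability of these inequalities under a reference distribution is the acceptance rate of a rejection sampler, the normalizing constant of a constrained prior, and the denominator of a Bayes factor, see Mulder (2016). The volume of the set of all correlation matrices is known in closed form, see Joe (2006), but its derivation does not accommodate constraints on the elements.

Archakov, Hansen and Luo (2022) identify non-negativity and block structure as features that make correlation matrices hard to generate, and they obtain both through the matrix logarithm. Their work raises three questions. How rare are matrices that satisfy sign constraints? What does a typical one look like? Does a non-negative logarithm produce a typical one?

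We answer these questions with a formula for general interval constraints. It covers the uniform distribution and Wishart correlation matrices, requires no symmetry, and allows all $n(n-1)/2$ intervals to differ. The formula says that the correlations behave like independent truncated Gaussian variables around a center that is chosen collectively, at a cost given by its log-determinant.

For non-negativity, the center is an equicorrelation matrix. A uniformly drawn non-negative correlation matrix is close to an unconstrained draw with $\sqrt{\log n/n}$ added to each element. This is only half the shift that would make the unconstrained draw non-negative. Matrices whose logarithm is non-negative off the diagonal occupy a fraction of at most $e^{-cn^2}$ of the non-negative ones.

Section 2 states the formula and Section 3 applies it to special structures. Section 4 discusses earlier work and Section 5 summarizes. Proofs are in Appendix A and auxiliary lemmas in Appendix B.

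## 2 Correlation Matrices in a Box: A Volume Formula

Let $u_1,\dots,u_n$ be independent and uniform on the unit sphere in $\mathbb R^T$, and set
$$C_{ij}=u_i'u_j,\qquad Z_{ij}=\sqrt T\,C_{ij}.$$
For $T\ge n$ the density of $C$ is proportional to $(\det C)^{(T-n-1)/2}$, so $T=n+1$ gives the uniform distribution. Given closed intervals $\mathcal I_{ij}=\mathcal I_{ji}$, we consider the *box*
$$\mathcal B=\{Z_{ij}\in\mathcal I_{ij}\text{ for all }i<j\}.$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\iota$ for the vector of ones. The letters $K$ and $c$ denote positive absolute constants whose values may change.

For an interval $\mathcal I$ and $\xi\sim N(0,1)$, define
$$U_{\mathcal I}(x)=-\log\Pr(x+\xi\in\mathcal I),\qquad J_{\mathcal I}(m)=\sup_{p\in\mathbb R}\{U_{\mathcal I}(m-p)-\tfrac12p^2\}.\tag{1}$$
Both functions are convex. The value $J_{\mathcal I}(m)$ is the smallest relative entropy, with respect to $N(m,1)$, of a distribution on $\mathcal I$ with mean $m$. It is finite on the interior of $\mathcal I$, where the maximizer is $p=-J'_{\mathcal I}(m)$.

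With $J_{ij}=J_{\mathcal I_{ij}}$, let
$$f(R)=-\frac T2\log\det R+\sum_{i<j}J_{ij}(\sqrt T R_{ij}),\qquad \mathcal F=\min_R f(R),\tag{2}$$
where $R$ ranges over non-singular correlation matrices. The program is strictly convex, and it has a unique solution whenever it is feasible.

**Definition 1.** Let $B\ge\log(nT)$ and $h\ge1$. A symmetric array $(M_{ij})_{i\ne j}$ is *$(B,h)$-regular* for $\mathcal B$ if
$$[M_{ij}-B^{-1},M_{ij}+B^{-1}]\subset\mathcal I_{ij}\subset[-B,B]\quad\text{for all }i\neq j,\qquad\max_j\sum_{i\ne j}J_{ij}(M_{ij})\le h.$$
We set $\varepsilon=B^6(h/T)^{1/3}$.

**Theorem 1 (Volume formula).** *Let $R$ solve (2). If $\sqrt TR$ is $(B,h)$-regular and $\varepsilon\le c$, then*
$$|\log\Pr(\mathcal B)+\mathcal F|\le K\varepsilon(1+\mathcal F).$$

The theorem does not require $T\ge n$. When $B$ is polylogarithmic, it covers probabilities from order one down to $\exp\{-nT/\mathrm{polylog}\}$. An element that is meant to be free is assigned the wide interval $[-B,B]$.

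A condition of the type $h\ll T$ is necessary. For $n=2T$ and $\mathcal I_{ij}=[-\frac12,\frac12]$, the value $\mathcal F$ is finite and $h$ is of order $T$. Yet the box has probability zero, because $\operatorname{tr}C^2\ge n^2/T$.

### 2.1 Bounds from Trial Solutions

Theorem 1 follows from two bounds that can be used without solving (2). Both assume $\varepsilon\le c$.

**Proposition 1.** *Let $R=LL'$ be any non-singular correlation matrix, with Cholesky factor $L$. If $\sqrt TR$ is $(B,h)$-regular and $1-L_{jj}^2\le B^4h/T$ for all $j$, then*
$$-\log\Pr(\mathcal B)\le f(R)+K\varepsilon(1+f(R)).$$

The proof is constructive. It draws one vector at a time from a truncated Gaussian distribution and lands in $\mathcal B$ with probability at least $1-1/T$.

For the converse, let $\rho_j^2(R)=1-\min\{b'Rb:b_j=1,\ b_i=0\text{ for }i>j\}$. This is the squared multiple correlation of variable $j$ with its predecessors. Set $S(R)=\sum_j\rho_j^2(R)$. For a distribution $\mu$ of $(u_1,\dots,u_n)$, let $D(\mu)$ be its relative entropy with respect to the independent uniform law. If $\mu$ is that law conditioned on an event $\mathcal A$, then $D(\mu)=-\log\Pr(\mathcal A)$.

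**Proposition 2.** *Let $M$ be $(B,h)$-regular, and write $J_{ij}=J_{ij}(M_{ij})$ and $p_{ij}=-J_{ij}'(M_{ij})$. Let $\mu(\mathcal B)=1$, $D=D(\mu)<\infty$ and $\bar R=\mathbb E_\mu C$. Then $TS(\bar R)\le4(1+D)$ and*
$$D\ge\frac T2S(\bar R)+\sum_{i<j}\big[J_{ij}-p_{ij}(\mathbb E_\mu Z_{ij}-M_{ij})\big]-K\varepsilon\Big(1+D+\sum_{i<j}J_{ij}\Big).\tag{3}$$

## 3 Boxes with Special Structures

### 3.1 Bounded Correlations

For symmetric intervals each $J_{ij}$ is even, so the identity matrix solves (2).

**Corollary 1.** *Let $\mathcal I_{ij}=[-b_{ij},b_{ij}]$. If the zero array is $(B,h)$-regular and $\varepsilon\le c$, then Theorem 1 holds with $\mathcal F=-\sum_{i<j}\log(2\Phi(b_{ij})-1)$.*

On the logarithmic scale, symmetric bounds therefore act as if the correlations were independent. For the uniform distribution and a common bound $b$, this holds throughout $7\sqrt{\log\log n}\le b\le\log n$.

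### 3.2 Non-Negative Correlations and a Common Floor

One-sided bounds behave differently. In the rest of this section and in Section 4.1, $C$ is uniform, $T=n+1$, and $n\to\infty$. Let
$$t=\sqrt{\log(n/2\pi)},\qquad\text{so that}\quad\phi(t)=n^{-1/2}.$$

**Theorem 2 (Phase transition).** *Uniformly for $|\tau|\le\log n$,*
$$-\log\Pr\big(\min_{i<j}Z_{ij}\ge\tau\big)=\Psi(\tau)+O\big(n^{-1/7}(1+\Psi(\tau))\big),$$
*where*
$$\Psi(\tau)=\begin{cases}\frac12n^2\Phi(\tau),&\tau\le-t,\\[2pt] \frac12n^2\Phi(-t)+\frac12n^{3/2}(\tau+t),&\tau\ge-t.\end{cases}$$

Setting $\tau=0$ gives the volume fraction of non-negative correlation matrices,
$$\Pr(C\ge0)=\exp\big\{-\tfrac12n^{3/2}\,(t+t^{-1}-t^{-3}+3t^{-5}-\cdots)\big\},$$
where the terms after $t$ form the asymptotic series of the Mills ratio.

The smallest $Z_{ij}$ is typically near $-2\sqrt{\log n}$. Independence predicts the exponent until the floor has risen to about half this value. From there on it is cheaper to raise all correlations together.

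**Theorem 3 (Emergence of a factor).** *Let $C$ be uniform conditional on $\min_{i<j}Z_{ij}\ge\tau$, where $|\tau|\le\log n$, and set $s=\max(\tau+t,0)$. Then $C$ can be coupled with an unconstrained uniform correlation matrix $C^0$ so that*
$$\big\|C-C^0-\tfrac{s}{\sqrt n}\,\iota\iota'\big\|_F=o_p(\sqrt n).$$
*Consequently:*

1. *For fixed $k$, the variables $Z_{ij}-s$, $i<j\le k$, converge in law to independent standard normals.*
2. *The two largest eigenvalues satisfy $\lambda_1=\sqrt n(s+o_p(1))$ and $\lambda_2=o_p(\sqrt n)$.*
3. *The empirical spectral distribution converges to the Marchenko–Pastur law with ratio one.*

A flat prior on non-negative correlation matrices thus implies a common factor, with an eigenvalue of about $\sqrt{n\log n}$.

### 3.3 Block Sign Patterns

Divide the variables into a fixed number of groups, with proportions converging to $w_a>0$. Fix a non-zero symmetric pattern $\sigma_{ab}\in\{-1,0,1\}$ with $\sigma_{aa}\ge0$. Let $\mathcal A_\sigma$ be the event that $\sigma_{ab}C_{ij}\ge0$ whenever $i$ is in group $a$ and $j$ is in group $b$.

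**Theorem 4.** *We have $-\log\Pr(\mathcal A_\sigma)=(\frac12\vartheta+o(1))\,n^{3/2}\sqrt{\log n}$, where*
$$\vartheta=\min\Big\{\sum_aw_aA_{aa}:\ A\succeq0,\ \ \sigma_{ab}A_{ab}\ge1\text{ whenever }\sigma_{ab}\ne0\Big\}.$$

For two groups with a constraint only between them, $\vartheta=2\sqrt{w_1w_2}$. With equal groups, constraining half of the correlations therefore costs as much, to leading order, as constraining all of them.

## 4 Existing Methods and Results

### 4.1 The Matrix Logarithm Method

Archakov, Hansen and Luo (2022) show that $C\ge0$ if $\log C$ is non-negative off the diagonal. Their argument also gives $C^{1/2}=\exp(\frac12\log C)\ge0$. Hence $C$ is *completely positive*, meaning a sum of matrices $vv'$ with $v\ge0$.

**Theorem 5.** *For large $n$, $\Pr(C\text{ is completely positive}\mid C\ge0)\le e^{-cn^2}$.*

This device therefore misses almost all non-negative correlation matrices, whichever non-negative distribution is used for the logarithm. Klep, Štrekelj and Zalar (2024) compare the volume radii of sections of the corresponding cones, up to constant factors.

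### 4.2 Gaussian and Poisson Approximations

A Wishart matrix is close to a Gaussian matrix in total variation when $T\gg n^3$, see Jiang and Li (2015) and Bubeck et al. (2016). Jiang (2004) derived the extreme value limit of the largest sample correlation. Hansen (2026) obtains the spectrum and the extremes of uniform correlation matrices. These are results on typical behavior, and they do not determine exponentially small probabilities.

### 4.3 Random Geometric Graphs

The event $C\ge0$ says that a spherical random geometric graph is complete. Devroye et al. (2011) studied cliques in these graphs. The closest predecessor of Theorem 2 that we know of is Deka, Luo and Wu (2025), who bound the exponent for completeness from both sides without sharp constants. Ma, Shen and Xie (2025) estimate such probabilities for $T$ of order $n^2$. They expose one vector at a time, as we do.

### 4.4 Variational Methods and Correlation Inequalities

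The objective (2) has the form of an expectation consistent approximation, in the sense of Opper and Winther (2005). The shift in Theorem 3 is analogous to the entropic repulsion of the Gaussian free field, see Bolthausen, Deuschel and Zeitouni (1995).

Lemma 2 below is a version of the Gaussian correlation inequality of Royen (2014). Centered forms are due to Szarek and Werner (1999) and Nakamura and Tsuji (2025), and we do not claim the inequality as new. We prove the version we need with a maximum principle, suggested by the martingale embedding in Eldan, Mikulincer and Zhai (2020). The main new estimate is its approximate converse, Lemma 3.

## 5 Summary

We have reduced the probability of a box of correlations to a convex program. The program yields the volume of non-negative correlation matrices, a phase transition for a common floor, and the cost of block sign patterns.

The results have three limitations. The constants are not calibrated for moderate $n$. Theorem 1 assumes bounded intervals, and we remove this assumption only under the symmetries of Section 3. The regime in which $h$ is of order $T$ is not covered.

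## A Appendix of Proofs

The assumption $\varepsilon\le c$ forces $T$ and $B$ to be large. Let $\mathcal N$ be the standard Gaussian measure. For a random vector $x$, let $D(x)$ be the relative entropy of its law with respect to $\mathcal N$, so that $D(x)=\frac12|\mathbb Ex|^2+D(x-\mathbb Ex)$. We use four standard facts.

- **Prékopa.** Marginals of log-concave functions are log-concave.
- **Caffarelli.** A law with a log-concave density with respect to $\mathcal N$ is a 1-Lipschitz image of $\mathcal N$. Hence $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2/2}$ for 1-Lipschitz $g$. In one dimension, also $\mathbb E|g-\mathbb Eg|\le2\mathbb E|g'|$ for smooth $g$.
- **Borell.** A log-concave random variable satisfies $\Pr(|Y|>u\,\mathbb E|Y|)\le Ke^{-cu}$.
- **Talagrand.** Any $x$ can be coupled with $g\sim\mathcal N$ so that $\mathbb E|x-g|^2\le2D(x)$.

**Proof of Proposition 1.** Put $M=\sqrt TR$, $\delta=B^2\sqrt{h/T}$ and $\eta=K_0B\delta$, where $K_0$ is a large constant. Then $\eta\le1/(2B)$. Let $\mathcal I_{ij}^-$ be $\mathcal I_{ij}$ shortened by $\eta$ at both ends.

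*Construction.* Given $u_1,\dots,u_{j-1}$, draw $\zeta_j$ from the centered law of Lemma 2, with directions $u_i$ and intervals $\mathcal I^-_{ij}-M_{ij}$. By Lemma 1, its conditional relative entropy satisfies
$$D(\zeta_j)\le(1+KB\eta)\sum_{i<j}J_{ij}(M_{ij})\le2h.$$
Let $\xi_j=\lambda_j\zeta_j$, where $\lambda_j>0$ makes the conditional mean of $|\xi_j|^2$ equal to $T$. Then
$$D(\zeta_j)=D(\xi_j)+\tfrac T2(\lambda_j^{-2}-1-\log\lambda_j^{-2}),$$
so $D(\xi_j)\le D(\zeta_j)$ and $|\lambda_j-1|\le K\sqrt{h/T}$. Finally, set
$$m_j=\sum_{k<j}L_{jk}\xi_k,\qquad x_j=m_j+L_{jj}\xi_j,\qquad u_j=x_j/|x_j|.$$

*Entropy.* The $\xi_k$ are martingale differences, so $\mathbb E|m_j|^2=T(1-L_{jj}^2)$. Conditionally on the past,
$$D(x_j)=D(\xi_j)+\tfrac12|m_j|^2+\tfrac T2(L_{jj}^2-1-\log L_{jj}^2).$$
By the chain rule and data processing, the law $Q$ of $(u_1,\dots,u_n)$ satisfies $D(Q)\le(1+K\varepsilon)f(R)$.

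*Membership in the box.* Fix a unit vector $a\in\mathbb R^n$ and let $y_k=\sum_{l\le k}a_l\xi_l$. Then
$$|y_k|^2=\sum_{l\le k}a_l^2|\xi_l|^2+2\sum_{l\le k}a_l\,\xi_l'y_{l-1}.$$
By concentration, all $|\xi_l|$ are within $B$ of $\sqrt T$, except with probability $2ne^{-cB^2}$. Stop the second sum when $|y_k|^2$ first exceeds $4T$. The stopped sum is a sub-Gaussian martingale with variance parameter at most $KT$. It therefore stays within $\pm B\sqrt T$, except with probability $2e^{-cB^2}$. Outside these two events it is never stopped, and $||y_n|^2-T|\le4B\sqrt T$.

Apply this bound, with polarization, to the coefficient vectors of $x_i$ and $m_j$, $i<j$. They have inner product $R_{ij}$, the first has norm one, and the second has norm at most $\delta$. With probability at least $1-1/T$, simultaneously for all indices,
$$|x_i|=\sqrt T(1+O(\delta)),\qquad x_i'm_j/\sqrt T=M_{ij}+O(B\delta).$$
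Since $|u_i'\zeta_j|\le2B$ and $L_{jj}\lambda_j=1+O(\delta)$, it follows that $Z_{ij}=M_{ij}+u_i'\zeta_j+O(B\delta)$. This lies in $\mathcal I_{ij}$ if $K_0$ is large enough.

Thus $q=Q(\mathcal B)\ge1-1/T$. Data processing gives $D(Q)\ge-q\log\Pr(\mathcal B)+q\log q+(1-q)\log(1-q)$, and the result follows. $\square$

**Proof of Proposition 2.** Let $r_1,\dots,r_n$ be $\chi_T$ variables conditioned on $|r_j-\sqrt T|\le B$, independent of each other and of the $u_i$. Denote their mean by $\bar r$. Put $x_j=r_ju_j$ and $m_j=\mathbb E[x_j\mid u_1,\dots,u_{j-1}]$. The chain rule gives
$$D+O(ne^{-cB^2})=\sum_j\mathbb E\big[\tfrac12|m_j|^2+D(x_j-m_j\mid u_1,\dots,u_{j-1})\big].$$

The conditional mean predicts $u_j$ at least as well as any linear combination of its predecessors, so $\mathbb E|m_j|^2\ge\bar r^2\rho_j^2(\bar R)$. Since $\bar r^2\ge T(1-2B/\sqrt T)$, this gives $TS(\bar R)\le4(1+D)$ and the first term in (3).

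On $\mathcal B$ we have $|u_i'u_l|\le B/\sqrt T$ for $i\ne l$, and $u_i'x_j$ is within $B^2/\sqrt T$ of $\mathcal I_{ij}$. Lemma 3 therefore bounds each conditional entropy from below. That bound is linear in $m_j$, and $\mathbb E\,u_i'm_j=\mathbb E_\mu Z_{ij}+O(B^2/\sqrt T)$. Taking expectations and using $|p_{ij}|\le KBJ_{ij}$ from Lemma 1 yields (3). $\square$

**Proof of Theorem 1.** Let $M=\sqrt TR$. The first-order conditions are $(R^{-1})_{ij}=-p_{ij}/\sqrt T$ for $i\ne j$. Since $L_{jj}^2\ge1/(R^{-1})_{jj}$, Lemma 1 gives
$$1-L_{jj}^2\le(R^{-1})_{jj}-1=\frac1T\sum_{i\ne j}p_{ij}M_{ij}\le KB^2h/T.$$
So Proposition 1 applies and gives one inequality.

For the other, take $\mu=\Pr(\cdot\mid\mathcal B)$. Lemma 4 and the inequality $1-1/x\le\log x$ imply
$$n-\operatorname{tr}(R^{-1}\bar R)-\log\det R\le\sum_j\rho_j^2(\bar R)/L_{jj}^2\le(1+K\varepsilon)S(\bar R).$$
By the first-order conditions,
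$$\tfrac T2\big[n-\operatorname{tr}(R^{-1}\bar R)\big]=\sum_{i<j}p_{ij}(\mathbb E_\mu Z_{ij}-M_{ij}).$$
The linear terms in (3) therefore cancel, leaving $D\ge\mathcal F-K\varepsilon(1+D+\mathcal F)$. $\square$

**Preliminaries for the uniform distribution.** From now on $T=n+1$, $B=\log^3n$, $d=n(n-1)/2$ and $e=\iota/\sqrt n$. We always have $h=n^{1/2+o(1)}$, so $\varepsilon=n^{-1/6+o(1)}$.

Suppose $\mathcal I-m=[-\alpha,\beta]$ with $t-1\le\alpha\le\log n$ and $\beta\ge B/2$. The proof of Lemma 1 gives $0\le p\le K\phi(\alpha)$. Substituting this into (1) and (6) yields
$$J_{\mathcal I}(m)=\Phi(-\alpha)\big(1+O(\alpha\phi(\alpha))\big),\qquad p=\phi(\alpha)\big(1+O(\alpha\phi(\alpha))\big).\tag{4}$$

Given $\mu$, let $X$ be the $n\times T$ matrix with rows $r_iu_i'$, where the $r_i$ are now independent unconditioned $\chi_T$ variables. Then $D(X)=D(\mu)$. Let $G$ denote a standard Gaussian matrix of the same size. The next two claims assume $D(\mu)=O(n^{3/2}\log n)$.

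*Claim A (truncation). Let $\mu$ be the uniform law conditioned on a convex set. Suppose the set is invariant under permutations within a fixed number of groups, each of size of order $n$. Then $\mu(\max|Z_{ij}|>B)\le e^{-c\log^2n}$.*

Talagrand's coupling gives $\mathbb E\|XX'-GG'\|_F\le K\sqrt{nD(\mu)}+2D(\mu)$. Hence the average of $\mathbb E_\mu|Z_{ij}|$ over pairs is $O(\log n)$. By invariance, the same bound holds for every pair. Each $Z_{ij}$ is log-concave, so Borell's inequality and a union bound prove the claim. The constants may depend on the group proportions.

*Claim B (repulsion). Suppose that, $\mu$-almost surely, $\max|Z_{ij}|\le B$ and $Z_{ij}\ge\tau$ on a fixed set $\mathcal E$ of order $n^2$ pairs, where $|\tau|\le\log n$. Then the average of $\mathbb E_\mu Z_{ij}$ over $\mathcal E$ is at least $\tau+t-o(1)$. The mirror statement holds for upper bounds.*

Fix $\eta\in(0,1)$. Apply (3) with $\mathcal I_{ij}=[\tau,B]$ and $M_{ij}=\tau+t-\eta$ on $\mathcal E$, and with $\mathcal I_{ij}=[-B,B]$ and $M_{ij}=0$ elsewhere. This gives $p\sum_{\mathcal E}(M_{ij}-\mathbb E_\mu Z_{ij})\le2D(\mu)+1$. By (4), $p\ge cn^{-1/2}e^{\eta t}$. Since $e^{-\eta t}\log n\to0$ and $\eta$ is arbitrary, the claim follows.

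**Proof of Theorem 2.** Let $s=\max(\tau+t,0)$, $\mathcal I_{ij}=[\tau,B]$ and $M_{ij}=s$. Let $J$ and $p$ be the common values in (4), with $\alpha=\max(t,-\tau)$. The array is $(B,\sqrt n)$-regular, and
$$d(J+ps)=\Psi(\tau)\big(1+O(t/\sqrt n)\big).$$

Take $R=(1-r)I+r\iota\iota'$ with $r=s/\sqrt T$. Then $L_{jj}^2\ge1-r$, so $f(R)\le\frac12n\sqrt Ts(1+r)+dJ$. Proposition 1 gives the required lower bound on the probability. By Claim A, it now suffices to bound $\Pr(\mathcal B)$ from above.

Let $\mu=\Pr(\cdot\mid\mathcal B)$ and $\bar s=\mathbb E_\mu Z_{12}$. Apply (8) with $\Pi=ee'$ and $y=\min(np/\sqrt T,\,1-1/n)$ to get
$$\tfrac T2S(\bar R)\ge\frac{y\sqrt T}{n}\,d\,\bar s+\tfrac T2[y+\log(1-y)]\ge dp\bar s-Kn^2p^2B\log n.$$
Here we used $|\bar s|\le B$ and $|y+\log(1-y)|\le y^2(1+\log n)$. We also used $0\le p-y\sqrt T/n\le Kp^2\log n$, which follows from (4).

Substituting into (3) gives
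$$D\ge d(J+ps)-Kn^2p^2B\log n-K\varepsilon(1+D+dJ).$$
Since $n^2p^2\le Kn^{-1/2}(\log n)\Psi(\tau)$, the theorem follows. $\square$

**Proof of Theorem 3.** By Claim A we may use $\mu=\Pr(\cdot\mid\mathcal B)$ from the preceding proof, for which $D(\mu)=\frac12n^{3/2}(s+o(1))$. Let $C^0$ be the correlation matrix of the rows of $G$. All row norms of $X$ and $G$ are $\sqrt T+O_p(\sqrt{\log n})$, and $\|C\|_F\le KB\sqrt n$. Hence $\|XX'/T-C\|_F$ and $\|GG'/T-C^0\|_F$ are both $o_p(\sqrt n)$.

If $s=0$, Talagrand's coupling has $\mathbb E\|X-G\|_F^2=o(n^{3/2})$. The assertion then follows from
$$\|XX'-GG'\|_F\le2\|G\|\,\|X-G\|_F+\|X-G\|_F^2.\tag{5}$$

Now let $s>0$ and $P=I-ee'$. Let $\bar Z$ be the average of the $Z_{ij}$, and let $\bar s$ be its mean. We treat the blocks $e'Ce$, $PCP$ and $PCe$ in turn.

*The mean.* For fixed $\eta>0$ and large $n$, we have $\mu(\bar Z\le s-\eta)\le\exp(-n)$. Otherwise, conditioning on this event would contradict Claim B.

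Put $v=\mathbb E|e'X|^2/T$. Because Gaussian laws maximize entropy for a given second moment,
$$D(e'X)\ge\tfrac T2(v-1-\log v)\ge\tfrac12n^{3/2}(\bar s-o(1)).$$
Relative entropy is superadditive over orthogonal subspaces, so
$$0\le D(PX)\le D(X)-D(e'X)\le\tfrac12n^{3/2}(s-\bar s+o(1)).$$
Together with the lower tail bound, this gives $\mathbb E|\bar Z-s|\to0$ and $D(PX)=o(n^{3/2})$. In particular, $e'Ce=\sqrt n(s+o_p(1))$.

*The centered block.* Couple $PX$ with $PG$ by Talagrand's inequality. Applying (5) to these matrices gives $\|PCP-PC^0P\|_F=o_p(\sqrt n)$. Also $\|PC^0P-C^0\|_F=O_p(1)$, because $\|C^0\|=O_p(1)$.

*The cross term.* Fix a unit vector $a\perp e$, and suppose that $\mu(a'Ca>n^{2/5})\ge n^{-n}$. Let $\mu'$ be $\mu$ conditioned on this event. By Theorem 2, $D(\mu')\le\Psi(\tau)+O(n^{19/14}\log n)$.

Now apply (3) to $\mu'$ with $M_{ij}=s$, and use (8) with $\Pi=ee'+aa'$ and $y=1-1/n$. The terms in $\mathbb E_{\mu'}\bar Z$ cancel as in the proof of Theorem 2, and
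$$D(\mu')\ge\Psi(\tau)+\tfrac12n^{7/5}-O(n^{19/14}\log n).$$
This is a contradiction. A union bound over a $\frac14$-net with at most $9^n$ points gives $\|PCP\|\le2n^{2/5}$ with probability tending to one. Hence $|PCe|^2\le\|PCP\|\,e'Ce=o_p(n)$.

The three blocks establish the coupling. Statement 1 follows by applying a common random permutation to both matrices and using the central limit theorem for $C^0$. Statement 2 follows from Weyl's inequality. Statement 3 follows from the Marchenko–Pastur law for $C^0$, the Hoffman–Wielandt inequality and rank-one interlacing. $\square$

**Proof of Theorem 4.** Use the intervals $[0,B]$, $[-B,0]$ and $[-B,B]$ according to the pattern. Let $A$ attain $\vartheta$, and set $N_{ij}=tA_{ab}/\sqrt T$ for $i$ in group $a$ and $j$ in group $b$. Take $R=N+\operatorname{diag}(1-N_{ii})$.

Since $N\succeq0$, we have $L_{jj}^2\ge1-N_{jj}$. By (4), each $J_{ij}$ is $O(\Phi(-t))$. Hence $f(R)\le(\frac12\vartheta+o(1))n^{3/2}t$, and Proposition 1 gives the lower bound on the probability.

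By Claim A, it remains to consider $\mu=\Pr(\cdot\mid\mathcal B)$. Let $\iota_a$ be the indicator vector of group $a$ and $n_a$ its size. The matrix $\bar A_{ab}=\sqrt T\,\iota_a'\bar R\iota_b/(n_an_b)$ is positive semidefinite. Claim B gives $\sigma_{ab}\bar A_{ab}\ge t-o(1)$ on each constrained block.

If $\Pi$ projects onto the span of the $\iota_a$, then
$$\operatorname{tr}(\Pi\bar R)=\sum_an_a\bar A_{aa}/\sqrt T\ge(\vartheta-o(1))\,t\sqrt n.$$
Apply (3) to the larger box with all intervals equal to $[-B,B]$ and $M=0$. Combined with (8) for $y=1-1/n$, it gives $D(\mu)\ge(\frac12\vartheta-o(1))n^{3/2}t$. $\square$

**Proof of Theorem 5.** Let $\mu$ be the uniform law conditioned on complete positivity, and couple $X$ with $G$ by Talagrand's inequality. Put $W=GG'/T-I$. By standard Gaussian matrix estimates, there is a $\kappa>0$ such that the following hold with probability tending to one:

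- $\|W\|\le4$, $\operatorname{tr}W=o(n)$ and $\operatorname{tr}W^2=n+o(n)$;
- $|v'Wv|\le|v|^2/8$ for every $v$ with at most $\lceil\kappa n\rceil$ non-zero elements.

Removing the $\lceil\kappa n\rceil$ largest elements of a vector $v\ge0$ leaves a vector with squared norm at most $(e'v)^2/\kappa$. It follows that $v'Wv\le\frac14|v|^2+K(e'v)^2$ for all $v\ge0$.

Let $Y=\frac14I+Kee'-W$. Since $XX'$ is completely positive, $\operatorname{tr}(YXX')\ge0$, whereas $\operatorname{tr}(YGG')=-(\frac34+o(1))n^2$. Because $\|Y\|=O(1)$ and $\|G\|_F\le2n$, this forces $\|X-G\|_F\ge cn$. Hence $D(\mu)\ge cn^2$. The result follows since $\Pr(C\ge0)=\exp(-o(n^2))$ by Theorem 2. $\square$

## B Auxiliary Results

**Lemma 1.** *Let $j(\alpha,\beta)=J_{[-\alpha,\beta]}(0)$. For $\alpha,\beta\in[1/(2B),2B]$, both partial derivatives of $\log j$ are at most $KB$ in absolute value. The maximizer in (1) satisfies $|p|\le KBj$ and $|p|\le1/\min(\alpha,\beta)$.*

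**Proof.** At the maximizer, the density $w(x)\propto\phi(x+p)$ on $[-\alpha,\beta]$ has mean zero. The partial derivatives of $j$ are $-w(-\alpha)$ and $-w(\beta)$. Integrating $w'$ and $(xw)'$ gives
$$p=w(-\alpha)-w(\beta),\qquad\alpha w(-\alpha)+\beta w(\beta)\le1.\tag{6}$$
By reflection we may assume $p\ge0$. Then both $p$ and $w(\beta)$ are at most $w(-\alpha)\le1/\alpha$. Taking $p=0$ in (1) shows that $j\ge\Phi(-\alpha)$. For $\alpha\le2$ these bounds give $w(-\alpha)\le KBj$.

For $\alpha>2$, the inequality $w(\beta)\le w(-\alpha)$ implies $\beta+p\ge\alpha-p\ge\frac32$. The normalizing constant of $w$ is then at least $\frac12$. Since $\alpha p\le1$,
$$w(-\alpha)\le2\phi(\alpha-p)\le K\phi(\alpha)\le KB\,\Phi(-\alpha)\le KBj.\qquad\square$$

**Lemma 2.** *Let $\theta_1,\dots,\theta_k\in\mathbb R^T$ be unit vectors, and let each interval $\mathcal I_i$ have zero in its interior. Put $\mathcal K=\{x:\theta_i'x\in\mathcal I_i\text{ for all }i\}$. There is a vector $w$ such that the law proportional to $e^{w'x}1_{\mathcal K}\,d\mathcal N$ has mean zero and relative entropy at most $\sum_iJ_{\mathcal I_i}(0)$.*

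**Proof.** For a convex Lipschitz function $F$, $s\in(0,1]$ and $g\sim\mathcal N$, define
$$U_s(x)=-\log\mathbb Ee^{-F(x+\sqrt s g)},\qquad\Theta_s^F(m)=\max_x\Big\{U_s(x)-\frac{|x-m|^2}{2s}\Big\}.$$
The function $U_s$ is smooth, Lipschitz and convex, with $\nabla^2U_s\prec I/s$. It solves $\partial_sU=\frac12\Delta U-\frac12|\nabla U|^2$.

The maximizer is unique and smooth, and it satisfies $m=x-s\nabla U_s(x)$. With $A=\nabla^2U_s(x)$, the envelope theorem gives $H:=\nabla^2\Theta^F_s=A(I-sA)^{-1}\succeq0$ and
$$\partial_s\Theta_s^F=\tfrac12\operatorname{tr}A=\tfrac12\psi_s(H),\qquad\psi_s(H):=\operatorname{tr}[H(I+sH)^{-1}].$$
Also $\sup_m|\Theta^F_s-F|=O(\sqrt s)$. On positive semidefinite matrices, $\psi_s$ is increasing. It is also subadditive, because $(I+sH_1+sH_2)^{-1}\preceq(I+sH_i)^{-1}$ for $i=1,2$.

Let $F=\sum_iF_i$, with each $F_i$ convex and Lipschitz. We claim that $\Theta^F\le\sum_i\Theta^{F_i}$. If not, then for some $\eta>0$ the function
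$$\Theta_s^F(m)-\sum_i\Theta_s^{F_i}(m)-\eta\big(\sqrt{1+|m|^2}+Ts\big)$$
attains a positive maximum at a point with $0<s\le1$. There $H\preceq\sum_iH_i+\eta I$, and the derivative in $s$ is non-negative. But monotonicity and subadditivity bound that derivative by $\eta T/2-\eta T<0$. This proves the claim.

Take $F_i(x)=N\operatorname{dist}(\theta_i'x,\mathcal I_i)$. Then $\Theta_1^{F_i}(0)\le J_{\mathcal I_i}(0)$, while $\Theta_1^F(0)=\max_w\{-\log\int e^{-F+w'x}d\mathcal N\}$. Letting $N\to\infty$ gives
$$-\log\int_{\mathcal K}e^{w'x}d\mathcal N\le\sum_iJ_{\mathcal I_i}(0)\qquad\text{for every }w.$$
The left side has a unique maximizer, because zero is interior to $\mathcal K$. At the maximizer the tilted law is centered, and its relative entropy equals the left side. $\square$

**Lemma 3.** *Let $B,h,\varepsilon$ be as in Definition 1, with $\varepsilon\le c$, and let $k<n$. Let $\theta_1,\dots,\theta_k$ be unit vectors with $|\theta_i'\theta_l|\le B/\sqrt T$ for $i\ne l$. Suppose that $[M_i-B^{-1},M_i+B^{-1}]\subset\mathcal I_i\subset[-B,B]$. Write $J_i=J_{\mathcal I_i}(M_i)$ and $p_i=-J'_{\mathcal I_i}(M_i)$, and assume $\sum_iJ_i\le h$.*

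*If $x$ has mean $m$ and $\operatorname{dist}(\theta_i'x,\mathcal I_i)\le B^2/\sqrt T$ almost surely for all $i$, then*
$$D(x-m)\ge\ell-K\varepsilon\Big(\frac1n+\sum_iJ_i\Big),\qquad\ell:=\sum_i[J_i-p_i(\theta_i'm-M_i)].$$

**Proof.** Put $m_i=\theta_i'm$, $\delta=(h/T)^{1/3}$ and $\eta=B\delta$. By Lemma 1, $|p_i|\le B$ and
$$|\ell|+\sum_ip_i^2\le KB^2\sum_iJ_i\le KB^2h=:H.\tag{7}$$

*Step 1: soft constraints.* For $\mathcal I_i=[a_i,b_i]$, define
$$V_i(z)=e^{-4B}\big(e^{(a_i-z)/\eta}+e^{(z-b_i)/\eta}\big),\qquad F_i(y)=\sum_{l\le i}V_l(m_l+\theta_l'y),$$
$$\Gamma_i=\max_w\Big\{-\log\int e^{-F_i(y)-w'y}d\mathcal N(y)\Big\}.$$
Then $0=\Gamma_0\le\dots\le\Gamma_k$. Let $\nu_i$ be the law proportional to the integrand at the maximizer. It is centered, and $\Gamma_i$ equals its relative entropy plus $\mathbb E_{\nu_i}F_i$.

We have $V_i(\theta_i'x)\le2e^{-3B}$ almost surely, so the Gibbs variational inequality gives $D(x-m)\ge\Gamma_k-2ne^{-3B}$. Since $ne^{-3B}\le\varepsilon/n$, we are done if $\Gamma_k\ge H$. Assume therefore that $\Gamma_k<H$, which implies $\mathbb E_{\nu_i}F_i\le H$ for all $i$.

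*Step 2: the next direction is almost Gaussian.* Fix $i$, write $F=F_{i-1}$, and take expectations under $\nu_{i-1}$. The variable $\xi=\theta_i'y$ is centered and has density $q=\phi e^{-W}$, where $W$ is smooth and convex. Since $V_l''=V_l/\eta^2$, differentiation under the integral gives
$$0\le W''(r)\le\mathbb E[\partial_{\theta_i}^2F\mid\xi=r]\le\kappa g(r),$$
where $g(r)=\mathbb E[F\mid\xi=r]$ and $\kappa=B^2/(T\eta^2)=\delta/h$.

The function $(u,y)\mapsto e^{-u}F(y)$ is convex. By Prékopa's theorem, $u\mapsto\log\mathbb Ee^{(1-e^{-u})F}$ is therefore concave. Comparing its value at $u=\log2$ with its tangent at zero gives $\mathbb Ee^{F/2}\le e^H$. Hence $\int qe^{g/2}\le e^H$.

Let $\Lambda=10B$ and $\omega=\max_{|r|\le\Lambda}|W'(r)|$. As $\operatorname{var}\xi\le1$, we have $\Pr(|\xi|\le2)\ge\frac34$. So $q\ge\frac3{16}$ somewhere in $[-2,2]$, and $-\log q\le\Lambda^2+2\Lambda\omega$ on $[-\Lambda,\Lambda]$. Jensen's inequality on this interval gives
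$$\int_{-\Lambda}^{\Lambda}g\le4\Lambda(H+\Lambda^2+2\Lambda\omega).$$

Integration by parts shows that $\mathbb EW'=-\mathbb E\xi=0$, so $\mathbb E|W'|\le2\mathbb EW''\le2\kappa H$. Thus $|W'|\le3\kappa H$ somewhere in $[-2,2]$, and
$$\omega\le3\kappa H+4\kappa\Lambda(H+\Lambda^2+2\Lambda\omega).$$
Since $8\kappa\Lambda^2\le\frac12$, we obtain $\omega\le KB^3\delta$.

*Step 3: the cost of the next constraint.* Write $p=p_i$, and let $\tilde q\propto qe^{-pr}\propto\phi(r+p)e^{-W(r)}$. Add $p\theta_i$ to the maximizer for $\Gamma_{i-1}$ and use $\mathbb Ee^{-p\xi}\le e^{p^2/2}$. This gives
$$\Gamma_i-\Gamma_{i-1}\ge-\tfrac12p^2-\log\mathbb E_{\tilde q}\,e^{-V_i(m_i+\xi)}.$$

Let $\mathcal I^+$ be $\mathcal I_i$ extended by $5B\eta$ at both ends, so that $V_i\ge e^B$ outside $\mathcal I^+$. Put $U=U_{\mathcal I_i}(m_i-p)$, which is at most $KB^2$. Under $N(-p,1)$, the odds of $m_i+\xi\notin\mathcal I_i$ are $e^U-1$. We compare these with the odds of $m_i+\xi\notin\mathcal I^+$ under $\tilde q$.

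- Passing from $\mathcal I_i$ to $\mathcal I^+$ multiplies the Gaussian odds by at least $e^{-KB^2\eta}$. Indeed, the interval has length at least $1/B$ and lies within $5B$ of $m_i-p$, so the log-odds are $KB$-Lipschitz in its endpoints.
- Discarding $|\xi|>\Lambda$ multiplies them by at least $1-e^{-B^2}$.
- Inserting the weight $e^{-W}$ multiplies them by at least $e^{-2\Lambda\omega}$. Restoring the region $|\xi|>\Lambda$ under $\tilde q$ can only increase them.

The odds under $\tilde q$ are therefore at least $(1-\varepsilon_1)(e^U-1)$, where $\varepsilon_1=KB^4\delta$. By Bernoulli's inequality,
$$\mathbb E_{\tilde q}\,e^{-V_i}\le e^{-(1-\varepsilon_1)U}+\exp(-e^B)\le e^{-(1-\varepsilon_1)U}(1+e^{-3B}).$$

Finally, $U_{\mathcal I_i}$ is convex with derivative $-p$ at $M_i-p$, so $U-\frac12p^2\ge J_i-p(m_i-M_i)$. Summing over $i$ gives
$$\Gamma_k\ge(1-\varepsilon_1)\ell-\tfrac12\varepsilon_1\sum_ip_i^2-ne^{-3B}.$$
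The lemma follows from (7), because $\varepsilon_1B^2\le K\varepsilon$. $\square$

**Lemma 4.** *Let $R$ be a correlation matrix, and let $\Sigma\succ0$ have a Cholesky factor with diagonal elements $\sigma_j$. Then $\operatorname{tr}(\Sigma^{-1}R)\ge\sum_j(1-\rho_j^2(R))/\sigma_j^2$. In particular, for an orthogonal projection $\Pi$ of rank $k$ and $0\le y<1$,*
$$S(R)\ge y\operatorname{tr}(\Pi R)+k\log(1-y).\tag{8}$$

**Proof.** Write $\Sigma^{-1}=\sum_jb_jb_j'/\sigma_j^2$, where $b_j$ has a one in position $j$ and zeros after it. The first assertion follows from $b_j'Rb_j\ge1-\rho_j^2$.

For (8), take $\Sigma^{-1}=I-y\Pi$. Then $\sigma_j\ge1$ and $\sum_j\log\sigma_j^2=-k\log(1-y)$. Summing the inequalities $(1-\rho_j^2)/\sigma_j^2\ge1-\rho_j^2-\log\sigma_j^2$ completes the proof. $\square$
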